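\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\AR}{{\sf AR2}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\half}{\tfrac12}

\title{Smooth and stable worst-case examples for second-order convergence of
adaptive cubic regularization exist in four variables but not in two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive regularization algorithm \AR\ finds an $\epsilon$-approximate
second-order critical point in $\calO(\epsilon^{-3})$ iterations, and Toint
\cite{Toin} showed that the univariate piecewise polynomials attaining this
bound are not isolated. We study what remains of this when the objective and
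its first $\nu\geq4$ derivatives are bounded by a large enough constant
independent of $\epsilon$. Steps are exact and the regularization parameter
starts at its lower bound. Call an example stable if it stays slow under all
perturbations whose size is at most a fixed power of $\epsilon$. In one
variable, the complexity drops to $\Theta(\epsilon^{-3/2})$. In two variables
the exponent $3$ is still attained, but the largest exponent of a stable
example is exactly $3(\nu-1)/(2\nu-4)$, which is $9/4$ for $\nu=4$. In four or
more variables, a stable example with exponent $3$ is obtained from a cubic
polynomial on which the regularized Newton iteration has an attracting cycle.
The case of three variables is left open.
\end{abstract}

{\small\textbf{Keywords:} evaluation complexity, adaptive regularization,
second-order criticality, lower bounds, stability of worst-case examples.}

\section{Introduction}

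Cubic regularization methods \cite{NestPoly,CGT11} reach an
$\epsilon$-approximate second-order critical point of a function with Lipschitz
Hessian in $\calO(\epsilon^{-3})$ iterations, provided this function is bounded
below. Univariate examples built by Hermite interpolation show that the bound
is sharp \cite{CGT12,CGT22}. Toint \cite{Toin} asked how exceptional these
examples are, and showed that their interpolation data can be varied without
accelerating convergence. The admissible variations are of order $\epsilon^2$
for gradients and of order $\epsilon$ for Hessians.

All the resulting functions remain artificial in another respect: they
oscillate on intervals of length about $\epsilon$, and admit no bound on the
fourth derivative which is uniform in $\epsilon$. It is then natural to ask
whether a worst-case example can be \emph{both} uniformly smooth and stable
under perturbation. The related results known to us do not settle this. Lower
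bounds for whole classes of algorithms, such as \cite{CDHS,Arje}, use a
dimension which grows with $1/\epsilon$. Additional smoothness is exploited in
\cite{YuXuGu}, but by changing the steps of the algorithm. The smoothed
complexity bounds of \cite{CortCart} for cubic regularization assume convexity
or radial monotonicity.

We show that the answer depends on the number $n$ of variables. Consider the
\AR\ algorithm with exact steps and with its regularization parameter
initialized at its lower bound. Fix an integer $\nu\geq4$ and a large enough
bound on the $C^\nu$ norm of the objective. The largest exponents of
$1/\epsilon$ in the number of iterations are then as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|ccc}
 & $n=1$ & $n=2$ & $n\geq4$\\ \hline
all examples & $3/2$ & $3$ & $3$\\
examples surviving all perturbations of size $\epsilon^{\calO(1)}$
 & $3/2$ & $\frac{3(\nu-1)}{2(\nu-2)}$ & $3$
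\end{tabular}
\end{center}
In four variables, the example is a cubic polynomial in sine functions, and it
tolerates perturbations of the same orders as in \cite{Toin}. In two variables,
any example whose exponent exceeds that in the second row is destroyed by a
perturbation which is exponentially small in a power of $1/\epsilon$.

Section~\ref{context-s} recalls the algorithm and defines the quantity to be
estimated. The examples are built in Section~\ref{examples-s}, and
Section~\ref{limits-s} proves that their exponents cannot be improved.
Section~\ref{disc-s} collects and discusses the results.

\section{The context}\label{context-s}

We minimize a function $f\in C^\nu(\R^n)$, where $\nu\geq4$ is an integer and
\[
\|f\|_\nu=\max_{0\leq j\leq\nu}\ \sup_{x\in\R^n}\|\nabla^jf(x)\|\leq L .
\]
Norms are Euclidean or induced by the Euclidean norm. Let $T_{f,j}(x,s)$ be the
Taylor polynomial of degree $j$ of $f$ at $x$. As in \cite{CGT22,Toin},
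criticality is measured by
$\phi_{f,j}(x)=f(x)-\min_{\|d\|\leq1}T_{f,j}(x,d)$. The algorithm is that of
\cite{Toin}, with criticality order two and equal tolerances.

\begin{center}\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm \AR}
\begin{description}
\item[Step 0.] Choose $x_0$, $\sigma_0\geq\sigma_{\min}>0$,
$0<\eta_1\leq\eta_2<1$ and $0<\gamma_1<1<\gamma_2<\gamma_3$. Set $k=0$.
\item[Step 1.] Stop if $\phi_{f,1}(x_k)<\epsilon$ and
$\phi_{f,2}(x_k)<\epsilon/2$.
\item[Step 2.] Let $s_k$ be a global minimizer of
$T_{f,2}(x_k,s)+\frac16\sigma_k\|s\|^3$.
\item[Step 3.] Let $\rho_k=[f(x_k)-f(x_k+s_k)]/[f(x_k)-T_{f,2}(x_k,s_k)]$.
If $\rho_k\geq\eta_1$, the iteration is \emph{successful} and
$x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
\item[Step 4.] Choose $\sigma_{k+1}$ in
$[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]$ if $\rho_k\geq\eta_2$, in
$[\sigma_k,\gamma_2\sigma_k]$ if $\eta_1\leq\rho_k<\eta_2$, and in
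$[\gamma_2\sigma_k,\gamma_3\sigma_k]$ otherwise. Increase $k$ and return to
Step~1.
\end{description}}}\end{center}

Unless stated otherwise, $x_0=0$. We take $\sigma_0=\sigma_{\min}=2$, so that
$\sigma_k$ stays equal to $2$ as long as $\rho_k\geq\eta_2$. The value $2$ is a
normalization, since $f$, $\epsilon$ and the regularization parameters may be
multiplied by a common factor. Steps~2 and~4 leave some freedom, and we denote
by $k_\epsilon(f)$ the number of iterations of the \emph{shortest} run on $f$.
Our objective is to estimate
\begin{equation}\label{Kdef}
K_n(\epsilon,\delta)=\sup_{\|f\|_\nu\leq L}\ \ \inf_{\|h\|_\nu\leq\delta}
k_\epsilon(f+h),
\end{equation}
the largest number of iterations which can be enforced on a whole ball of
radius $\delta$. We set
\[
\kappa_\nu=\frac{3(\nu-1)}{2(\nu-2)} .
\]
The letters $c$ and $C$ denote positive constants which may change from line to
line. They depend only on $n$, $\nu$, $L$ and the constants of Step~0, as do the
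constants in $\calO(\cdot)$. We always assume that $\epsilon$ is small enough in
terms of the same quantities. We also fix a smooth $\chi:\R\to[0,1]$ which
equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

We need a few basic relations. Write $g=\nabla f$, $H=\nabla^2f$,
$g_k=g(x_k)$, $H_k=H(x_k)$, $r_k=\|s_k\|$, $u_k=s_k/r_k$ and
\[
\omega(x)=\max\big[\,\|g(x)\|^{1/2},\,-\lmin(H(x))\,\big].
\]
Since $\phi_{f,1}=\|g\|$ and
$-\half\lmin(H)\leq\phi_{f,2}\leq\|g\|+\half\max[0,-\lmin(H)]$, the algorithm
does not stop at $x_k$ if $\|g_k\|\geq\epsilon$ or
$\lmin(H_k)\leq-\epsilon$. Conversely, if it does not stop, then
\begin{equation}\label{nostop}
\|g_k\|\geq\epsilon/4\quad\mbox{or}\quad\lmin(H_k)\leq-\epsilon/2 .
\end{equation}
By \cite[Part~I, Theorem~3.1]{CGT11}, $s_k$ is a global minimizer in Step~2 if
and only if
\begin{equation}\label{step}
B_ks_k=-g_k\quad\mbox{and}\quad B_k=H_k+\half\sigma_kr_kI\succeq0,
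\end{equation}
and it is the only one if $B_k\succ0$. The denominator of $\rho_k$ is therefore
at least $\frac14\sigma_kr_k^3$, and $|\rho_k-1|\leq2L/(3\sigma_k)$. Hence
$\sigma_k\leq C$ and, by Step~4, a run with $m$ successful iterations has at
most $C(m+1)$ iterations. At a successful iteration, \eqref{step} and Taylor's
theorem give
\begin{equation}\label{decr}
f(x_k)-f(x_{k+1})\geq\half\eta_1r_k^3
\quad\mbox{and}\quad\omega(x_{k+1})\leq Cr_k .
\end{equation}
Thus $r_k\geq c\epsilon$ unless the algorithm stops at $x_{k+1}$, which yields
the known bound of $C\epsilon^{-3}$ iterations. Finally, the bound on the fourth
derivative gives the trapezoidal rule
$g_{k+1}=g_k+\half(H_k+H_{k+1})s_k+\calO(r_k^3)$ at successful iterations.
Substituting \eqref{step}, we obtain
\begin{equation}\label{trap}
-u_k^Tg_{k+1}=\half r_k\left(\half\sigma_kr_k+u_k^TB_ku_k-u_k^TH_{k+1}u_k\right)
+\calO(r_k^3).
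\end{equation}

\section{The examples}\label{examples-s}

In our main example, the objective decreases along one variable with a slope of
order $\epsilon^2$. This keeps the shift $\half\sigma_kr_k$ in \eqref{step}
almost constant. The other three variables then follow Newton's method with a
constant shift, and we trap them near a cycle on which the Hessian always has a
negative eigenvalue.

\subsection{An attracting cycle}

Attracting cycles of Newton's method are classical \cite{Smal}. Ours must meet
further requirements. The function must be cubic, so that rescaling keeps its
derivatives bounded. Its shifted Hessian must be positive definite along the
cycle, so that \eqref{step} holds.

For $t\in[\frac{17}2,9]$ and a large $\Gamma$, define
\begin{align*}
P(a,b,w)={}&-27a-17b+9a^2+22ab+22b^2+\tfrac43a^3-6a^2b-23ab^2+\tfrac{37}3b^3\\
&+w\left[t(a-1)+15b-a^2-14ab+(15-t)b^2\right]+\half w^2(3a+\Gamma b-1).
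\end{align*}
Let $z_0=(0,0,0)$, $z_1=(1,0,0)$ and $z_2=(1,1,0)$, with indices taken modulo
three. The gradients of $P$ at these points are $(-27,-17,-t)$, $(-5,-1,-1)$ and
$(-18,34,15-t)$. The positive definite matrix $M$ and the matrices
$W_j=\nabla^2P(z_j)+M$ are given by
\[
M=\begin{pmatrix}9&-5&0\\-5&3&0\\0&0&7\end{pmatrix},\qquad
W_0=\begin{pmatrix}27&17&t\\17&47&15\\t&15&6\end{pmatrix},
\]
\[
W_1=\begin{pmatrix}35&5&t-2\\5&1&1\\t-2&1&9\end{pmatrix},\qquad
W_2=\begin{pmatrix}23&-41&t-16\\-41&75&31-2t\\t-16&31-2t&9+\Gamma\end{pmatrix}.
\]
The leading minors of order two of $W_0$, $W_1$ and $W_2$ are $980$, $10$ and
$44$. Their determinants are $510t-47t^2-195$, $31+14t-t^2$ and
$44\Gamma+\calO(1)$. So $W_j\succ0$ for all our $t$ when $\Gamma$ is large. On
the other hand, $d^T\nabla^2P(z_j)d$ equals $-1$, $-2$ and $-16$ for $j=0,1,2$
and $d=(0,0,1)$, $(0,1,0)$ and $(2,1,0)$, respectively. Inspection shows that
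$W_j(z_{j+1}-z_j)=-\nabla P(z_j)$. The points $z_j$ thus form a cycle of the map
\[
z\mapsto z-(\nabla^2P(z)+M)^{-1}\nabla P(z).
\]

We now choose $t$ to make this cycle attracting. Because $P$ is cubic,
$\nabla^3P[z_{j+1}-z_j]=W_{j+1}-W_j$, and the Jacobian of the map at $z_j$ is
\[
J_j=I-W_j^{-1}\nabla^2P(z_{j+1})=W_j^{-1}(M+W_j-W_{j+1}).
\]
We have $M+W_0-W_1=vv^T$ with $v=(1,7,2)^T$. Hence $J_2J_1J_0$ has rank at most
one, and its trace is
\[
\Theta(t,\Gamma)=v^TJ_2W_1^{-1}(M+W_1-W_2)W_0^{-1}v .
\]
Let $e=(0,0,1)^T$. Then $M+W_1-W_2=-\Gamma ee^T+\calO(1)$, and Cramer's rule
gives
\[
e^TW_0^{-1}v=\frac{72t-620}{\det W_0},\qquad
W_1^{-1}e=\frac{(7-t,\ 5t-45,\ 10)^T}{\det W_1}.
\]
As $\Gamma\to\infty$, $v^TW_2^{-1}$ tends to $\frac1{22}(181,101,0)$, so that
$v^TJ_2$ tends to $-\frac1{22}(5458,\,8272,\,181t+1471)$. Therefore
\[
\lim_{\Gamma\to\infty}\frac{\Theta(t,\Gamma)}{\Gamma}
=\frac{(37712\,t-319324)(72t-620)}{22\,\det W_0\,\det W_1}.
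\]
The numerator is $1228\times(-8)$ at $t=\frac{17}2$ and $20084\times28$ at
$t=9$. We may thus fix a large $\Gamma$ and then, by continuity, a $t$ such that
$\Theta(t,\Gamma)=0$. All eigenvalues of $J_2J_1J_0$ are then zero.

Set $Q(z)=P(M^{-1/2}z)$. In these variables the map becomes
\[
\Psi(z)=z-(\nabla^2Q(z)+I)^{-1}\nabla Q(z),
\]
and the cycle passes through the origin. In a suitable norm, $\Psi^3$ maps every
small closed ball $\calU_0$ around the origin into its interior. Take a
sufficiently tight compact neighbourhood $\calU_1$ of $\Psi(\calU_0)$, and then
a sufficiently tight compact neighbourhood $\calU_2$ of $\Psi(\calU_1)$. The
union $\calU$ of these three sets satisfies, for some $\theta>0$,
\begin{equation}\label{trapU}
\Psi(\calU)\subset{\rm int}\,\calU
\quad\mbox{and}\quad
-1<\lmin(\nabla^2Q(z))\leq-2\theta\ \mbox{ for all }z\in\calU .
\end{equation}

\subsection{Four variables}

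For a small $\beta>0$, let
\[
F(X)=-X_1+\beta^2Q(Y/\beta),\qquad X=(X_1,Y)\in\R\times\R^3 .
\]
If $n>4$, we let our functions be independent of the last $n-4$ variables, which
changes nothing below. Consider an iteration on $F$ with $\sigma_k=2$ at a point
where $z=Y/\beta\in\calU$. For $r\geq1$, the vector
\[
S(r)=\big(1/r,\ -\beta(\nabla^2Q(z)+rI)^{-1}\nabla Q(z)\big)
\]
solves $(\nabla^2F+rI)S=-\nabla F$, and this system is positive definite. Since
$\|S(1)\|\geq1$ and $\|S(1+\beta)\|^2\leq1+C\beta^2<(1+\beta)^2$, some
$r\in[1,1+\beta]$ satisfies $\|S(r)\|=r$. By \eqref{step}, $S(r)$ is the unique
step. It increases $X_1$ by $1+\calO(\beta)$ and moves $z$ to
$\Psi(z)+\calO(\beta)$. The achieved and predicted decreases are both
$1+\calO(\beta)$.

Let $\calU'\subset{\rm int}\,\calU$ be a compact neighbourhood of $\Psi(\calU)$,
and fix a small $\beta$. The set $\calU$ is compact, and the global minimizers
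of a slightly perturbed model are close to the unique minimizer of the original
one. Hence there is a $c_0>0$ with the following property.

\begin{itemize}
\item[(P)] \emph{Suppose that $Y/\beta\in\calU$, and that the gradient and
Hessian of $\tilde F$ are within $c_0$ of those of $F$ on the ball of radius $2$
around $X=(X_1,Y)$. Then $\lmin(\nabla^2\tilde F(X))\leq-\theta$. Moreover, an
iteration on $\tilde F$ at $X$ with $\sigma_k=2$ has $\rho_k\geq\eta_2$,
increases $X_1$ by an amount in $[\half,2]$, and brings $Y/\beta$ into
$\calU'$.}
\end{itemize}

Now let $\ell=\epsilon/\theta$ and define, for $x=(\xi,y)\in\R\times\R^3$,
\begin{equation}\label{f4}
f(x)=-\sin(\ell^2\xi)+\ell^3\beta^2Q\left(\frac{\sin y}{\beta\ell}\right),
\end{equation}
where the sine is taken componentwise. As $Q$ is cubic, the second term is a
polynomial in $\sin y$ with bounded coefficients. Thus $\|f\|_\nu$ is bounded
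independently of $\epsilon$, for every $\nu$.

Steps~2 to~4 for $f+h$ and for $\tilde F(X)=\ell^{-3}(f+h)(\ell X)$ correspond
to each other under $x=\ell X$. Suppose that $\|\nabla h\|\leq c\epsilon^2$ and
$\|\nabla^2h\|\leq c\epsilon$ everywhere. The function $\sin(\ell Y)/\ell$ tends
to $Y$ in $C^2$ on bounded sets, and the first term of \eqref{f4} contributes
$-\cos(\ell^3X_1)$ to $\partial\tilde F/\partial X_1$. So (P) applies as long as
$0\leq X_1\leq c\ell^{-3}$. It keeps $Y/\beta$ in $\calU$ and $\sigma_k$ equal
to $2$. It also prevents termination, because the Hessian of $f+h$ has an
eigenvalue at most $-\theta\ell=-\epsilon$. We have proved the following.

\begin{theorem}\label{four-t}
Let $n\geq4$ and let $f$ be given by \eqref{f4}. Then
$k_\epsilon(f+h)\geq c\epsilon^{-3}$ for every $h\in C^2(\R^n)$ such that
$\sup\|\nabla h\|\leq c\epsilon^2$ and $\sup\|\nabla^2h\|\leq c\epsilon$.
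\end{theorem}

The dependence of $f$ on $\epsilon$ can be removed by letting the scale vary.
Set $\ell(\xi)=\xi^{-1/2}/\log\xi$ and
\begin{equation}\label{ffix}
f(\xi,y)=\frac1{\log\xi}
+\ell(\xi)^3\beta^2Q\left(\frac{\sin y}{\beta\ell(\xi)}\right)
\quad\mbox{for }\xi\geq3,
\end{equation}
and extend $f$ by a smooth cutoff in $\xi$ so that it vanishes for $\xi\leq2$.
Each derivative of $f$ is bounded, and $(1/\log\xi)'=-\ell(\xi)^2$. At an
iterate with first coordinate $\xi$, put $\ell=\ell(\xi)$ and
$\tilde F(X)=\ell^{-3}f(\xi+\ell X_1,\ell Y)$. As $\xi\to\infty$, the ratio
$\ell(\xi+\ell X_1)/\ell$ tends to one in $C^2([-2,2])$. Thus (P) applies at
$X_1=0$ when $\xi\geq\xi_0$ and $\xi_0$ is large. Since
$\calU'\subset{\rm int}\,\calU$, the iterates cannot leave the region
\[
\Omega=\{(\xi,y):\ \xi\geq\xi_0,\ y\in\beta\ell(\xi)\,\calU\}.
\]
They cannot stop before $\xi$ reaches the solution $\xi_\epsilon$ of
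$\theta\ell(\xi)=\epsilon$, and
$\xi_\epsilon\geq c\epsilon^{-2}/\log^2(1/\epsilon)$. They cross
$[\half\xi_\epsilon,\xi_\epsilon]$ with increments at most $C\epsilon$. This
gives the next result.

\begin{theorem}\label{fixed-t}
For the single function \eqref{ffix} and every starting point in $\Omega$, a set
with nonempty interior, every run of \AR\ takes at least
$c\epsilon^{-3}/\log^2(1/\epsilon)$ iterations for all $\epsilon$ below a
threshold depending on the starting point.
\end{theorem}

\subsection{One and two variables}\label{low-s}

In one variable, take $f(x)=-\sin(4\epsilon x)$ and $\|h\|_2\leq\epsilon^2$.
While $0\leq4\epsilon x\leq1$, the slope of $f+h$ lies in
$[-5\epsilon,-2\epsilon]$, and its second derivative is $\calO(\epsilon^2)$
everywhere. The steps are therefore positive and of order $\epsilon^{1/2}$, and
$\rho_k=1+o(1)$. Hence
\begin{equation}\label{low1}
k_\epsilon(f+h)\geq c\epsilon^{-3/2}.
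\end{equation}

In two variables, the exponent $3$ is attained by walking along a ridge. Let
\begin{equation}\label{ridge}
f(\xi,y)=-\sin(16\epsilon^2\xi)+\epsilon\cos y .
\end{equation}
If $y=0$ and $0\leq16\epsilon^2\xi\leq1$, then $g=(-\alpha,0)$ with
$\alpha\in[8\epsilon^2,16\epsilon^2]$, and
$H={\rm diag}(\calO(\epsilon^4),-\epsilon)$. The algorithm does not stop there.
A step $(r,0)$ with $2\epsilon\leq r\leq5\epsilon$ satisfies \eqref{step} with
$B_k\succ0$, and $\rho_k=1+o(1)$. So $k_\epsilon(f)\geq c\epsilon^{-3}$.

To obtain a stable bivariate example, we use a slowly meandering valley instead.
The functions
\[
U(X)=X_1+\tfrac1{10}e^{-X_2}\cos X_1,\qquad
V(X)=X_2+\tfrac1{10}e^{-X_2}\sin X_1
\]
are harmonic conjugates. Their gradients are orthogonal and have equal norms,
which are at least $1-e/10$ on the strip $|X_2|\leq1$. The eigenvalues of
$\nabla^2U$ are $\pm\frac1{10}e^{-X_2}$. We may thus fix a small $\beta>0$ such
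that
\[
F=-U+\half\beta V^2
\]
satisfies $\lmin(\nabla^2F)\leq-\frac1{40}$ on this strip. The valley is the set
$\mathcal V=\{|X_2|\leq1,\ |V|\leq\half\}$. It contains the origin, and
$|X_2|<0.8$ on it. Let $\ell=(50\epsilon)^{1/(\nu-2)}$, $x=(\xi,y)=\ell X$ and
\begin{equation}\label{f2}
f(x)=-\ell^{\nu-1}\xi\,\chi(\ell^{\nu-1}\xi)+\ell^\nu\chi(X_2)\,[F(X)+X_1].
\end{equation}
Since $F+X_1$ is periodic in $X_1$, $\|f\|_\nu$ is bounded independently of
$\epsilon$. Moreover $f(x)=\ell^\nu F(X)$ when $|\xi|\leq\ell^{1-\nu}$ and
$|X_2|\leq1$.

Let $\|h\|_2\leq\epsilon^2$, and note that $\epsilon^2\leq\ell^\nu$. Consider an
iterate with $X\in\mathcal V$, $|\xi|\leq\half\ell^{1-\nu}$ and $\sigma_k=2$.
The Hessian of $f+h$ has an eigenvalue at most
$-\frac54\epsilon+\epsilon^2\leq-\epsilon$, so the algorithm does not stop.
Write $s_k=\ell\tau S$ with $\tau=\ell^{(\nu-3)/2}=o(1)$. After division by
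$\ell^{\nu-1}$, \eqref{step} reads
$(\|S\|I+\calO(\tau))S=-\nabla F+\calO(\ell)$. Therefore
$S=-\nabla F/\|\nabla F\|^{1/2}+o(1)$, uniformly on $\mathcal V$. The achieved
and predicted decreases are both $\ell^\nu\tau(\|\nabla F\|^{3/2}+o(1))$, so that
$\rho_k\geq\eta_2$. By orthogonality,
\[
V(X+\tau S)=\left(1-\tau\beta\frac{\|\nabla V\|^2}{\|\nabla F\|^{1/2}}\right)V(X)
+o(\tau),
\]
and the next iterate is again in the valley. Each step changes $\xi$ by at most
$C\ell\tau$. The argument may thus be repeated
$c\ell^{-\nu}/\tau=c\ell^{-3(\nu-1)/2}$ times.

\begin{theorem}\label{two-t}
If $f$ is given by \eqref{f2}, then
$k_\epsilon(f+h)\geq c\epsilon^{-\kappa_\nu}$ whenever $\|h\|_2\leq\epsilon^2$.
\end{theorem}

\section{The limits of such examples}\label{limits-s}

\subsection{One variable}

Let $n=1$ and $\|f\|_4\leq L$, and consider any run. We discard the unsuccessful
iterations and the one leading to termination, so that \eqref{nostop} holds at
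both ends of each step. Fix a small constant $c_1$. By \eqref{decr}, at most $C$
steps are longer than $c_1$. We claim that all other steps satisfy
\begin{equation}\label{grow}
|g_{k+1}|^{1/2}\geq\min\big[\,c\epsilon^{1/2},\ |g_k|^{1/2}+c\epsilon\,\big].
\end{equation}
We may assume that $|g_{k+1}|<\epsilon/4$, and hence that
$H_{k+1}\leq-\epsilon/2$. Then \eqref{trap} gives $|g_{k+1}|\geq\frac14r_k^2$.
This proves the claim if $r_k^2\geq c_2\epsilon$, where $c_2$ is another small
constant.

Suppose now that $r_k^2<c_2\epsilon$. Since $B_k\leq H_{k+1}+Cr_k$, we have
$|g_k|=B_kr_k\leq Cr_k^2<\epsilon/4$. Thus $H_k<0$ by \eqref{nostop}, and
$B_k\leq\half\sigma_kr_k$. Using \eqref{trap} again,
\[
|g_{k+1}|\geq B_kr_k+\tfrac14\epsilon r_k-Cr_k^3\geq|g_k|+\tfrac18\epsilon r_k .
\]
Dividing the increase by $|g_{k+1}|^{1/2}+|g_k|^{1/2}\leq Cr_k$ yields
\eqref{grow}.

In any sequence of consecutive steps of length at most $c_1$, \eqref{grow} shows
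that $|g_{k+1}|\geq c\epsilon$ after the first $C\epsilon^{-1/2}$ steps. By
\eqref{decr}, each of the remaining steps decreases $f$ by at least
$c\epsilon^{3/2}$. We conclude as follows.

\begin{theorem}\label{one-t}
If $n=1$ and $\|f\|_4\leq L$, every run of \AR\ stops after at most
$C\epsilon^{-3/2}$ iterations.
\end{theorem}

\subsection{Two variables}

Because of \eqref{ridge}, perturbations are now essential. We first treat them
as small errors in the steps. Given $\delta_0\in(0,\epsilon^4]$, we call
\emph{path} a sequence $x_{k+1}=x_k+s_k$ such that
\[
\|B_ks_k+g_k\|\leq\delta_0\quad\mbox{and}\quad B_k=H_k+r_kI\succeq0 .
\]
A step is \emph{exact} if $B_ks_k+g_k=0$. A path is \emph{slow} if its points
and steps satisfy
\begin{equation}\label{slow}
\big(\,\|g_k\|\geq\epsilon/5\ \mbox{ or }\ \lmin(H_k)\leq-\epsilon/3\,\big)
\quad\mbox{and}\quad f(x_k)-f(x_{k+1})\geq\tfrac14\eta_1r_k^3 .
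\end{equation}

\begin{lemma}\label{path-l}
Let $n=2$ and $\|f\|_\nu\leq L$. If all paths with at most $N$ steps from some
given point are slow, then $N\leq C\epsilon^{-\kappa_\nu}\log^C(1/\delta_0)$.
\end{lemma}

The proof separates the points which resemble those on the ridge \eqref{ridge}
from the others. The values of $f$ at the latter form a small set. Near a ridge,
the gradient can hardly decrease and the iteration expands areas, so that a tiny
error suffices to leave. The first of these facts is proved by Yomdin's method
for near-critical values \cite{Yomd,YomdComt}. The use of volume to leave a
region of negative curvature is in the spirit of \cite{Jin}. We use the
following result \cite[Chapter~4]{YomdComt}.

\begin{itemize}
\item[(S)] \emph{Let a subset of $[-1,1]^m$ be defined by at most $m$ polynomial
equations and weak inequalities of degree at most $d$. Then it has at most
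$C(m,d)$ connected components, and two points of a component are joined within
it by a piecewise $C^1$ curve of length at most $C(m,d)$.}
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{path-l}]
On a slow path, $\omega(x_k)\geq\epsilon/3$ and
$\omega(x_{k+1})\leq Cr_k+\delta_0^{1/2}$. Also
$(r_k-\omega(x_k))r_k\leq\|g_k\|+\delta_0\leq2\omega(x_k)^2$. Hence
\begin{equation}\label{rk}
c\epsilon\leq c\,\omega(x_{k+1})\leq r_k\leq2\omega(x_k)\leq C .
\end{equation}
In particular $\delta_0\leq r_k^3$, so \eqref{trap} remains true with
$\sigma_k=2$. Moreover $\sum r_k^3\leq C$, and $N\leq C\epsilon^{-3}$. Define
\[
\Lambda=\log^2(1/\delta_0),\qquad\mu=\epsilon/\Lambda,\qquad
R=c_1\mu^{1/(\nu-2)},
\]
where $c_1$ is a small constant. If $\Lambda>\epsilon^{-1/2}$, then
$N\leq C\Lambda^6$ and we are done. We thus assume that
$\epsilon^{3/2}\leq\mu$, and note that $\mu=o(\epsilon)$. The \emph{duration} of
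a part of a path is the sum of $1/r_k$ over its steps. A single step lasts at
most $C/\epsilon=o(1/\mu)$.

We call $x$ a \emph{ridge point} if $\lmin(H(x))\leq-\epsilon/3$,
$\omega(x)^2\leq\mu$, and some unit vector $v$ satisfies
\[
\|H(x)v\|\leq\mu\quad\mbox{and}\quad\|\nabla^3f(x)[v]\|\leq1/\Lambda .
\]
Ridge points form a closed set. Let $\lambda_1\leq\lambda_2$ be the eigenvalues
of $H(x)$, with unit eigenvectors $e_1$ and $e_2$. At a ridge point
$|e_1^Tv|\leq3/\Lambda$, and therefore
\begin{equation}\label{rp}
\lambda_1\leq-\epsilon/3,\qquad|\lambda_2|\leq\mu,\qquad
\|\nabla^3f(x)[e_2]\|\leq C/\Lambda .
\end{equation}

\medskip\noindent
\textbf{1. Values at non-ridge points.}
\emph{Let $\epsilon^2/9\leq\alpha\leq\mu$. Consider the non-ridge points of a
slow path which lie in a given disc of radius $R$ and have $\omega^2\leq\alpha$.
The values of $f$ at these points are covered by $\Lambda^C$ intervals of length
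$C\alpha^2/\mu$.}

For $b\in\{0,\epsilon\}$, let $\Phi=(g,bH)$, viewed as a map into $\R^6$, and
let $Z_b$ be the set where $\|\Phi\|\leq7\alpha$ and the smallest singular value
of $D\Phi$ is at least $\mu$. The points considered have
$\lambda_1\leq-\epsilon/3$ by \eqref{slow}. They belong to $Z_0$ if
$|\lambda_2|\geq\mu$. Otherwise $\|H\|=|\lambda_1|\leq\alpha^{1/2}$ and, not
being ridge points, they belong to $Z_\epsilon$. It thus suffices to treat each
$Z_b$.

Take a disc $D$ of radius $\varrho\leq R$. Let $\hat\Phi$ be obtained from
$\Phi$ by replacing $f$ with its Taylor polynomial of degree $\nu-1$ at the
centre of $D$. On $D$, for small $c_1$,
\[
\|\Phi-\hat\Phi\|\leq C(\varrho^{\nu-1}+\epsilon\varrho^{\nu-2})
\leq C(\varrho^{\nu-1}+\alpha),\qquad
\|D\Phi-D\hat\Phi\|\leq C(R^{\nu-2}+\epsilon^{\nu-2})\leq\half\mu .
\]
So $Z_b\cap D$ lies in the subset $\hat Z$ of $D$ where
$\|\hat\Phi\|\leq\hat\alpha=C(\varrho^{\nu-1}+\alpha)$ and the smallest singular
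value of $D\hat\Phi$ is at least $\half\mu$. We rescale $D$ to the unit disc and
apply (S) to the graph of $\hat\Phi/\hat\alpha$ over $\hat Z$. It follows that
$\hat Z$ has at most $C$ components, and that two points of a component are
joined in $\hat Z$ by a curve whose image under $\hat\Phi$ has length at most
$C\hat\alpha$. The curve itself then has length at most $C\hat\alpha/\mu$.

If $\varrho^{\nu-1}\leq\alpha$, then $\|g\|\leq C\alpha$ along these curves, and
$f$ varies by at most $C\alpha^2/\mu$ on each component. Otherwise $Z_b\cap D$
is covered by $C$ discs of radius $C\varrho^{\nu-1}/\mu\leq\half R(\varrho/R)^2$,
and we repeat the argument in each of them. Starting from $\varrho=R$, the first
case is reached after $\calO(\log\log(1/\epsilon))$ rounds. This produces at
most $\Lambda^C$ intervals.

\medskip\noindent
\textbf{2. Gradients at ridge points.}
\emph{On a slow path, if $x_{k+1}$ is a ridge point and $r_k\leq R$, then}
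\begin{equation}\label{enter}
\|g_{k+1}\|\geq c\,\omega(x_k)^2 .
\end{equation}
\emph{If in addition $x_k$ is a ridge point, then}
\begin{equation}\label{stay}
\|g_{k+1}\|\geq\|g_k\|\exp(-C\mu/r_k).
\end{equation}

Since $H_{k+1}\preceq\mu I$, \eqref{trap} gives
\begin{equation}\label{gplus}
\|g_{k+1}\|\geq\half r_k(r_k+u_k^TB_ku_k-\mu)-Cr_k^3\geq\tfrac14r_k^2 .
\end{equation}
Also $-r_kI\preceq H_k\preceq(\mu+Lr_k)I$, whence $\|g_k\|\leq Cr_k^2$ and
$\omega(x_k)\leq Cr_k$. This proves \eqref{enter}. If $x_k$ is a ridge point,
then $r_k^2\leq4\mu$ and $0\preceq B_k\preceq(r_k+\mu)I$, so that
\[
\|B_ku_k\|\leq\big[(r_k+\mu)\,u_k^TB_ku_k\big]^{1/2}
\leq\half(r_k+\mu+u_k^TB_ku_k).
\]
With \eqref{gplus}, this yields
$\|g_k\|\leq\|g_{k+1}\|+C\mu r_k\leq(1+C\mu/r_k)\|g_{k+1}\|$, and \eqref{stay}
follows.

\medskip\noindent
\textbf{3. Exact steps between ridge points expand areas.}
Let $s$ be an exact step from a ridge point $x$ to a ridge point $z=x+s$. Write
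$r=\|s\|$, $u=s/r$, $B=H(x)+rI$ and $T=\nabla^3f(z)$, and let $\lambda_1$, $e_1$
and $e_2$ refer to $H(z)$. As in \eqref{rk},
$c\epsilon\leq c|\lambda_1|\leq r\leq2\mu^{1/2}$. By Taylor's theorem and
\eqref{rp},
\begin{equation}\label{Adef}
A(s):=rI-T[s]=B-\lambda_1e_1e_1^T+\calO(\mu).
\end{equation}
Let $d$ be a unit vector and $c_2$ a small constant. If $|e_1^Td|\leq c_2$, then
$\|T[d]\|\leq Lc_2+C/\Lambda\leq\half$, and $d^TA(s)d\geq\half r$. Otherwise
\eqref{Adef} gives $d^TA(s)d\geq\frac13c_2^2\epsilon-C\mu$. Thus
\begin{equation}\label{Apos}
A(s)\succeq c\epsilon I\quad\mbox{and}\quad e_2^TA(s)e_2\geq\half r .
\end{equation}

We first deduce that $z$ determines $x$. The step solves
\begin{equation}\label{impl}
g(z-s)+H(z-s)s+\|s\|s=0 .
\end{equation}
For $\|s\|\leq2\mu^{1/2}$, the derivative in $s$ of the first two terms is
$-T[s]+\calO(\mu)$. Let $s'$, of norm $r'$, be another exact step from a ridge
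point to $z$, and let $d=s-s'$. We subtract the two equations and use the
inequality $d^T(rs-r's')\geq\half(r+r')\|d\|^2$. This gives
\[
0\geq\half d^T[A(s)+A(s')]d-C\mu\|d\|^2,
\]
and $d=0$ by \eqref{Apos}.

Next, view \eqref{impl} as an equation in $x$ and $z$. Its derivative in $z$ is
$\tilde B=B+ruu^T\succeq0$. Its derivative in $x$ is $-\tilde A$, where
$\tilde A=A(s)+ruu^T+\calO(\mu)\succ0$. Locally, it therefore defines $x$ as a
$C^1$ function of $z$, with Jacobian $\tilde A^{-1}\tilde B$. By \eqref{Adef},
$\tilde B=\tilde A+\lambda_1e_1e_1^T+\calO(\mu)$, and all these matrices are
$\calO(r)$. Hence
\[
0\leq\det\tilde B=\det\tilde A+\lambda_1e_2^T\tilde Ae_2+\calO(\mu r)
\leq\det\tilde A-c\epsilon r .
\]
As $\det\tilde A\leq Cr^2$, we obtain
\begin{equation}\label{jac}
|\det(\partial x/\partial z)|\leq\exp(-c\epsilon/r).
\end{equation}

\medskip\noindent
\textbf{4. Leaving the ridge points.}
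\emph{Let $J=\lceil C/\mu\rceil$ with $C$ large. Any path $x_0,\ldots,x_j$ from
the given point with $j\leq N-J$ can be extended to a non-ridge point $x_m$,
where $j<m\leq j+J$ and the extension lasts at most $2/\mu$.}

Let $s$ be an exact step at $x_j$, and let $\varrho=c\delta_0$. Every vector in
the disc of radius $\varrho$ centred at $(1+\varrho/\|s\|)s$ has norm at least
$\|s\|$, and is thus an admissible step. So $x_{j+1}$ may be any point of a
closed disc $D$ of radius $\varrho$. From each such point, take exact steps until
their duration first reaches $1/\mu$. The whole extension has at most $J$ steps
and lasts at most $2/\mu$.

Suppose that only ridge points are met in this way. For $m\leq j+J$, let
$\mathcal S_m$ be the set of sequences $x_{j+1},\ldots,x_m$ of ridge points which
start in $D$, are linked by exact steps, and last at least $1/\mu$. The sets
$\mathcal S_m$ are compact, and their first points cover $D$. By part~3, a
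sequence in $\mathcal S_m$ is determined by its last point. By compactness, it
depends continuously on that point. The map from last to first points therefore
agrees locally with a composition of the $C^1$ maps of part~3. By \eqref{jac},
its Jacobian determinant is at most $\exp(-c\epsilon/\mu)=\exp(-c\Lambda)$ in
absolute value. The last points lie in a disc of radius $CJ$, so the area
formula gives
\[
c\delta_0^2\leq CJ^3\exp(-c\Lambda).
\]
This is impossible for small $\epsilon$, since $J\leq1/\delta_0$ and
$\Lambda=\log^2(1/\delta_0)$.

\medskip\noindent
\textbf{5. Counting the steps.}
Repeated use of part~4 gives a slow path with $N'\geq N-J$ steps, on which one
never waits longer than $2/\mu$ for a non-ridge point. Cut it into consecutive
\emph{phases} of duration between $4/\mu$ and $5/\mu$, followed by a shorter
remainder. Suppose that $K$ consecutive phases satisfy
\begin{equation}\label{cheap}
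\sum r_k^3\leq\frac{\mu R^2}{5K}.
\end{equation}
Then $\sum r_k\leq(\sum r_k^3)^{1/2}(\sum1/r_k)^{1/2}\leq R$, and these phases
lie in one disc of radius $R$.

In each of them, mark a non-ridge point at which $\omega$ is smallest among the
non-ridge points of the phase (endpoints included), and call this value
$\omega_*$. By \eqref{enter} and \eqref{stay}, $\omega\geq c\omega_*$ at all
points of the phase after its first non-ridge point. By \eqref{rk}, we then have
$r_k\geq c\omega_*$ for a duration of at least $2/\mu$. So
\begin{equation}\label{phase}
\sum r_k^3=\sum r_k^4/r_k\geq c\,\omega_*^4/\mu\quad\mbox{over the phase.}
\end{equation}
Together with \eqref{cheap}, this implies $\omega_*^2\leq C\mu R\leq\mu$.

Now group the $K$ phases into $\calO(\log(1/\epsilon))$ classes, according to
the number $\alpha=2^{-i}\mu$ for which $\half\alpha<\omega_*^2\leq\alpha$. Keep
every second phase of a class. By \eqref{phase} and \eqref{slow}, the values of
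$f$ at the remaining marked points are at least $c\alpha^2/\mu$ apart. Part~1
then shows that a class has at most $\Lambda^C$ phases. Hence
$K\leq\Lambda^{C_1}$ for some constant $C_1$.

For $K=\lfloor\Lambda^{C_1}\rfloor+1$, \eqref{cheap} therefore fails on every
block of $K$ phases. Since $\sum r_k^3\leq C$ on the whole path, its duration is
at most $CK^2/(\mu R)^2$. H\"older's inequality finally gives
\[
N'\leq\Big(\sum1/r_k\Big)^{3/4}\Big(\sum r_k^3\Big)^{1/4}
\leq C\left(\frac K{\mu R}\right)^{3/2}\leq\Lambda^C\epsilon^{-\kappa_\nu}.
\]
As $J\leq C\epsilon^{-3/2}$, the lemma follows.
\end{proof}

It remains to realize the errors by a perturbation of the objective, and to
allow for unsuccessful iterations. Let $\delta\in(0,1]$. Call a run \emph{basic}
if $\sigma_{k+1}=\sigma_k$ after successful iterations and
$\sigma_{k+1}=\gamma_2\sigma_k$ after the others, as Step~4 permits. Because
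$\sigma_k\leq C$, a basic run on a function of norm at most $L+1$ has at most
$m_0\leq C$ unsuccessful iterations.

Suppose that a basic run on such a function $f_1$ has performed $k\geq0$
iterations, and let
$N=\lceil C\epsilon^{-\kappa_\nu}\log^C(1/(\delta\epsilon))\rceil$ with $C$
large. We claim that \emph{there is an $h$ with $\|h\|_\nu\leq\delta/(m_0+1)$
such that the same $k$ iterations begin a basic run on $f_1+h$ which, within
$N+1$ further iterations, stops or has another unsuccessful iteration.}

Assume the contrary. After multiplying $f_1$, $\epsilon$, $\delta$ and the
regularization parameters by $2/\sigma_k\in[c,1]$, we have $\sigma_k=2$. The
choice $h=0$ shows that the next iteration is successful and reaches a point
$y_0$ at which the algorithm does not stop. Thus
$f_1(y_0)\leq f_1(x_k)-c\epsilon^3$. Let $\delta_0=\delta\epsilon^{4\nu}$. We
show by induction on $m\leq N$ that every path $y_0,\ldots,y_m$ for $f_1$ is
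slow. This holds for $m=0$ by \eqref{nostop}.

If $y_0,\ldots,y_{m-1}$ is slow, each of its steps decreases $f_1$ by at least
$c\epsilon^3$. These points are therefore more than $2\epsilon^4$ away from each
other and from $x_0,\ldots,x_k$. Let $d_j=-(B_js_j+g_j)$, where these quantities
refer to the path, and set
\[
h(x)=\sum_{j<m}\left[\delta_0\epsilon^4+d_j^T(x-y_j)\right]
\chi\left(\frac{2\|x-y_j\|}{\epsilon^4}\right).
\]
Then $\|h\|_\nu\leq C\delta\epsilon^4\leq\delta/(m_0+1)$. The function $h$
vanishes near $x_0,\ldots,x_k$. It is also nonnegative, so rejected trial points
remain rejected. The first $k$ iterations and the trial point $y_0$ are thus
unchanged. Since $\nabla h(y_j)=d_j$ and $\nabla^2h(y_j)=0$ for $j<m$, the steps
of the path satisfy \eqref{step} for $f_1+h$. By our assumption, the points
$y_0,\ldots,y_m$ are all accepted and the algorithm stops at none of them. So
\eqref{nostop} and \eqref{decr} hold for $f_1+h$, with $r_j\geq c\epsilon$. As
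$\|h\|_\nu\leq C\epsilon^4$, \eqref{slow} follows for $f_1$. This completes the
induction, contradicts Lemma~\ref{path-l}, and proves the claim.

Starting from $f_1=f$ and $k=0$, at most $m_0+1$ applications of the claim lead
to termination. We have obtained the following bound.

\begin{theorem}\label{upper-t}
Let $n=2$, $\|f\|_\nu\leq L$ and $0<\delta\leq1$. There is an $h$ with
$\|h\|_\nu\leq\delta$ such that
\[
k_\epsilon(f+h)\leq C\epsilon^{-\kappa_\nu}\log^C\frac1{\delta\epsilon}.
\]
\end{theorem}

\section{Discussion}\label{disc-s}

Combining Theorems~\ref{four-t}, \ref{two-t}, \ref{one-t} and~\ref{upper-t} with
\eqref{low1}, \eqref{ridge} and the general bound $C\epsilon^{-3}$, we reach the
following conclusion for the quantity \eqref{Kdef}.

\begin{center}\fbox{\parbox{0.95\textwidth}{
\begin{theorem}
Consider \AR\ with exact steps and $\sigma_0=\sigma_{\min}=2$. Let $\nu\geq4$ be
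an integer, and let $L$ be large enough in terms of $\nu$ and the constants of
the algorithm. For all small $\epsilon$ and all $0<\delta\leq c\epsilon^2$,
\[
\begin{array}{rcccl}
c\,\epsilon^{-3/2}&\leq&K_1(\epsilon,\delta)&\leq&C\epsilon^{-3/2},\\[0.7ex]
c\,\epsilon^{-\kappa_\nu}&\leq&K_2(\epsilon,\delta)&\leq&
C\epsilon^{-\kappa_\nu}\log^C(1/\delta),\\[0.7ex]
c\,\epsilon^{-3}&\leq&K_n(\epsilon,\delta)&\leq&C\epsilon^{-3}\qquad(n\geq4).
\end{array}
\]
For $\delta=0$, the first and last lines still hold, whereas $K_2(\epsilon,0)$
is of order $\epsilon^{-3}$.
\end{theorem}}}\end{center}

In particular, suppose that a bivariate example with $\|f\|_\nu\leq L$ needs
$\epsilon^{-\kappa_\nu-\zeta}$ iterations throughout a ball of radius $\delta$,
for a fixed $\zeta>0$. Theorem~\ref{upper-t} then forces
$\delta\leq\exp(-c\epsilon^{-\zeta/C})$ for small $\epsilon$. In this
quantitative sense, smooth bivariate examples attaining the worst-case bound are
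isolated. There is no conflict with \cite{Toin}, where only the Lipschitz
constant of the Hessian is controlled. That setting corresponds to $\nu=3$, and
the formula for $\kappa_\nu$ then gives $3$.

The examples of \cite{Toin} depend on $\epsilon$. Theorem~\ref{fixed-t} shows
that one smooth function can be slow for all small $\epsilon$ and from an open
set of starting points, at the price of a factor $\log^2(1/\epsilon)$. Some loss
is unavoidable, because the complexity on a fixed function is
$o(\epsilon^{-3})$ \cite{GST}.

Two questions are not settled here. The first is the case $n=3$. The proof of
Theorem~\ref{two-t} is unaffected by an additional variable, so the largest
stable exponent lies between $\kappa_\nu$ and $3$. It would equal $3$ if
\eqref{trapU} could be achieved with a cubic polynomial in two variables. The
second concerns the role of adaptivity. In \eqref{f4}, the Lipschitz constant of
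the Hessian is of order $1/\beta$ and is large compared with $\sigma_k$, but the
ratio $\rho_k$ never reveals this. We do not know whether smooth and stable
examples with exponent $3$ exist in fixed dimension when $\sigma_k$ is kept above
this constant, as in the basic method of \cite{NestPoly}.

\end{document}
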